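# Characterizing Sequential and Perfect Equilibrium with Lexicographic Beliefs and Two Spectators

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Moses characterized sequential, perfect, and quasi-perfect equilibrium in terms of common knowledge of rationality, assuming that the prior is a nonstandard product measure. They asked whether lexicographic probabilities could be used instead. We show that they can, without assuming a product measure, if the game may have *spectators*: extra players who affect neither the payoffs nor the information of the original players. For every finite game with perfect recall, there are two spectators in whose presence each of the three solution concepts is characterized by a cautious lexicographic common prior, common knowledge of conjectures, and common knowledge of the appropriate form of rationality. (The spectators maximize lexicographically, and for perfect equilibrium each information set is treated as an agent.) One spectator does not suffice. It follows that perfect equilibrium is the largest solution concept that meets its epistemic conditions and is preserved when spectators are added.

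## 1 Introduction

An epistemic characterization is most informative when it derives the structure of a solution concept from assumptions that do not mention that structure. Aumann and Brandenburger (1995) achieve this for Nash equilibrium. They do not assume that beliefs form a product measure. It follows from a common prior and common knowledge of the players' conjectures.

The situation for refinements is less satisfactory. Halpern and Moses (2017) characterize sequential equilibrium (Kreps and Wilson 1982), perfect equilibrium (Selten 1975), and quasi-perfect equilibrium (van Damme 1984) in $n$-player games. However, their models are assumed to be generated by a completely mixed nonstandard strategy profile, so trembles whose probabilities multiply are part of the hypothesis. They ask whether their results can be obtained with lexicographic or conditional probabilities.

The obvious attempt is to impose the Aumann–Brandenburger conditions on a lexicographic prior. This fails. It yields only a qualitative form of independence, known to be weaker than having a product measure (Blume, Brandenburger, and Dekel 1991a), and it admits profiles that are not even sequential equilibria.

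We show that the gap is closed by a requirement that says nothing about trembles: *a solution should remain a solution when other people bet on how the game will end*. This is a weak form of the small worlds axiom of Mertens (1992). For each finite game with perfect recall, we construct two spectators, who observe nothing and whose choices are irrelevant to the players. Once they are included among the rational agents, the Aumann–Brandenburger conditions with a cautious lexicographic prior give exactly sequential, quasi-perfect, or perfect equilibrium, according to the notion of rationality used for the players. For perfect equilibrium, the conditions are imposed on the agent form. The same method gives proper equilibrium (Myerson 1978) in strategic-form games.

Roughly speaking, if a profile is not perfect, then a polynomial identity certifies this. We arrange the spectators' bets so that their rationality forces the prior to respect the identity, which is impossible if the players are rational too. The main difficulty is that the spectators also make mistakes, and these may be infinitely more likely than the events on which they are betting.

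Section 2 reviews the background. Section 3 states the characterization and proves its easier direction, and Section 4 constructs the spectators. Section 5 shows that the assumptions on the spectators cannot be weakened in several natural ways, and compares the result with earlier work. Section 6 concludes.

## 2 A review of earlier results

Throughout, $\Gamma$ is a finite extensive-form game with perfect recall and player set $N$. Chance moves have positive probability. We write $A_I$ for the set of actions at information set $I$, and take these sets to be disjoint. A strategic-form game is viewed as a game in which each player moves once and observes nothing.

An *assessment* $(\sigma,\mu)$ consists of a behavioral strategy profile $\sigma$ and a distribution $\mu_I$ on each information set $I$. Each solution concept that we consider asks for a sequence of completely mixed behavioral profiles $\sigma^k\to\sigma$.

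- For *perfect* equilibrium, each action in the support of $\sigma$ at $I$ is optimal at $I$ when $\sigma^k$ is played everywhere else.
- For *quasi-perfect* equilibrium, $\sigma_i$ is an optimal continuation against $\sigma^k_{-i}$ at each information set of $i$.
- For *sequential* equilibrium, the beliefs derived from $\sigma^k$ by Bayes' rule converge to $\mu$, and $\sigma_i$ is an optimal continuation at each information set of $i$, given $\mu$ and $\sigma_{-i}$.
- For *proper* equilibrium of a strategic-form game, $\sigma^k_i(a')\le \sigma_i^k(a)/k$ whenever $a'$ does worse than $a$ against $\sigma^k_{-i}$.

Note that $\sigma_i$ is an optimal continuation iff every pure strategy in its support is.

**Theorem 2.1** (Halpern and Moses 2017). *The profile $\sigma$ is a perfect equilibrium iff local rationality is common knowledge in some model whose common prior is generated by a completely mixed nonstandard behavioral profile infinitesimally close to $\sigma$. Replacing local rationality by rationality characterizes quasi-perfect equilibrium. Replacing it by $\varepsilon$-rationality for some infinitesimal $\varepsilon$ characterizes the strategy profiles of sequential equilibria.*

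Here local rationality concerns a change of action at a single information set, while rationality concerns a change of the whole continuation strategy.

We use only real-valued probabilities. A *lexicographic probability system* (LPS) on a finite set $\Omega$ is a sequence $\lambda=(\lambda_0,\dots,\lambda_r)$ of probability measures. It has *full support* if each point has positive probability under some $\lambda_t$.

An *act* is a real-valued function on $\Omega$. We write $f\succeq g$ if the vector $(E_{\lambda_t}f)_t$ is lexicographically at least $(E_{\lambda_t}g)_t$, and define $\succ$ and $\sim$ accordingly. The *sign* of $f$ records whether $f\succ0$, $f\sim0$, or $f\prec0$. Products of acts are pointwise, but $\min$ and $\max$ of acts refer to $\succeq$. We write $\mathrm{st}(f)=E_{\lambda_0}f$, so that $\mathrm{st}(f)>0$ implies $f\succ0$.

**Theorem 2.2** (Hausner 1954; Blume, Brandenburger, and Dekel 1991a). *Let $C$ be a convex cone of acts on a finite set $\Omega$. Suppose that $C$ contains $f$ or $-f$ for every $f$, and contains no act $-1_\omega$. Then $C=\{f:f\succeq0\}$ for some LPS with full support.*

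## 3 Characterizing equilibrium refinements using spectators

An *audience* for $\Gamma$ is a finite, possibly empty, set of additional players, called *spectators*. When $\Gamma$ ends, each spectator chooses from a finite set of actions, having observed nothing. Her payoff depends on the terminal history of $\Gamma$ and on the spectators' actions. The payoffs of the players in $N$ are unchanged. The enlarged game is again a finite game with perfect recall.

Unless we say otherwise, the *agents* are the players and the spectators, and an agent's *choice* is a pure strategy. A *model* of $\Gamma$ with an audience consists of

- a finite set $\Omega$ of states, with a common prior $\lambda$ that is an LPS with full support;
- a map from $\Omega$ *onto* the set of profiles of choices; and
- for each agent $j$, a partition $\Pi_j$ of $\Omega$ on whose cells her choice is constant.

That the map is onto expresses *caution*: no profile is ruled out. An *agent model* is defined in the same way, except that each information set of $\Gamma$ is a separate agent, whose choice is an action. We regard functions of the choices as acts on $\Omega$.

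Agent $j$'s *conjecture* at $\omega$ is her ranking of the acts that depend only on the other agents' choices. She weakly prefers $f$ to $g$ if $1_{\Pi_j(\omega)}(f-g)\succeq0$. Following Halpern and Moses, we call a property *common knowledge* in a model if it holds at all states. In particular, *conjectures are common knowledge* if each agent has the same conjecture at all states.

Call an LPS on profiles *independent* if $1_af$ has the same sign as $f$ whenever $a$ is a choice of some agent and $f$ does not depend on that agent's choice. Here $1_a$ indicates that $a$ is chosen. This is the stochastic independence of Blume, Brandenburger, and Dekel (1991a).

**Lemma 3.1.**

*(a) If conjectures are common knowledge, then they agree with $\succeq$, and the prior induces an independent LPS with full support on profiles. Every such LPS arises in this way.*

*(b) Suppose that the LPS is independent, and that $f$ and $g$ depend on disjoint sets of agents. If $g$ is nonnegative and not identically zero, then $fg$ has the same sign as $f$. If $f\sim0$, then $fg\sim0$ with no restriction on the values of $g$.*

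**Proof:** For (a), suppose that $f$ does not depend on $j$'s choice. The acts $1_Tf$, for $T\in\Pi_j$, all have the same sign. So does every nonempty sum of them, and both $f$ and $1_af$ are such sums. Conversely, given the LPS, take the states to be the profiles, and let each agent know only her own choice.

For (b), write $g$ as a linear combination of products of indicators, with the values of $g$ as coefficients. Then multiply $f$ by the indicators one at a time. ∎

Thus we can identify a model where conjectures are common knowledge with an independent LPS. By part (b), such an agent model also gives such a model.

To define rationality, we need some notation. For a history $h$, let $\pi(h)$ be the product of the probabilities of the chance moves in $h$. For $J\subseteq N$, let $1_{J,h}$ indicate that the strategies of the players in $J$ prescribe all their moves in $h$. Put
$$\chi_h=\pi(h)1_{N,h},\qquad \chi_I=\sum_{h\in I}\chi_h,\qquad \chi_{I,a}=\sum_{h\in I}\chi_{ha}.$$
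A model *induces* an assessment by conditioning. If $\lambda_t$ is the first measure with $E_{\lambda_t}\chi_I>0$, then
$$\sigma_i(I)(a)=\frac{E_{\lambda_t}\chi_{I,a}}{E_{\lambda_t}\chi_I},\qquad \mu_I(h)=\frac{E_{\lambda_t}\chi_h}{E_{\lambda_t}\chi_I}.$$
An action is *intended* if $\sigma$ gives it positive probability. A pure strategy is intended if all its actions are.

Let $u_i(s\mid h)$ be $i$'s expected payoff when play starts at $h$ and follows the pure profile $s$. For an information set $I$ of $i$, a pure strategy $S_i$, and an action $a\in A_I$, define the following functions of $s$:
$$W_I=\sum_{h\in I}\pi(h)1_{N\setminus\{i\},h},\qquad
U_I(S_i)=\sum_{h\in I}\pi(h)1_{N\setminus\{i\},h}\,u_i(S_i,s_{-i}\mid h),$$
$$V_I(a)=\sum_{h\in I}\chi_h\,u_i(s\mid ha).$$
The first two do not depend on $i$'s choice, and the third does not depend on the action chosen at $I$. Under a completely mixed behavioral profile, $E\,U_I(S_i)/E\,W_I$ is the conditional payoff from switching to $S_i$ at $I$. Similarly, $E\,V_I(a)/E\,\chi_I$ is the conditional payoff from changing only the action at $I$.

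**Definition 3.2.** Fix a state, and compare acts using the relevant agent's conjecture there. Player $i$ is

- *locally rational* if $V_I(a)\succeq V_I(a')$;
- *rational* if $U_I(S_i)\succeq U_I(S_i')$;
- *sequentially rational* if $U_I(S_i)+\delta W_I\succeq U_I(S_i')$ for all real $\delta>0$.

In each case, $I$ ranges over $i$'s information sets, $a$ and $S_i$ over intended actions and strategies, and $a'$ and $S_i'$ over all alternatives. Local rationality is used only in agent models. A spectator is *rational* if every action of hers that has positive $\lambda_0$-probability is optimal under her conjecture. ∎

As in Halpern and Moses's definition, unintended choices need not be optimal. Sequential rationality asks for optimality only under the first measure that makes $I$ reachable. In a strategic-form game, we say that the prior *respects preferences* if $U_I(a)\succ U_I(a')$ implies $1_{a'}\preceq\delta1_a$ for all $\delta>0$ (cf. Blume, Brandenburger, and Dekel 1991b).

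Call a model or agent model *regular* if all conjectures, and the rationality of the spectators, are common knowledge. We can now state the main result.

**Theorem 3.3.** *For every finite game $\Gamma$ with perfect recall, there is an audience $\mathcal A_\Gamma$ of two spectators such that the following hold for models of $\Gamma$ with $\mathcal A_\Gamma$.*

*(a) $\sigma$ is a perfect equilibrium iff it is induced by a regular agent model where local rationality is common knowledge.*

*(b) $\sigma$ is a quasi-perfect equilibrium iff it is induced by a regular model where rationality is common knowledge.*

*(c) $(\sigma,\mu)$ is a sequential equilibrium iff it is induced by a regular model where sequential rationality is common knowledge.*

*(d) If $\Gamma$ is a strategic-form game, then $\sigma$ is a proper equilibrium iff it is induced by a regular model whose prior respects preferences.*

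*Moreover, the "only if" directions hold for every audience.*

**Proof of the "only if" directions:** Fix an audience and a sequence $\sigma^k$ witnessing the equilibrium. For large $k$, consider the game among the spectators in which the players follow $\sigma^k$ and every spectator must give each action probability at least $1/k$. Let $\tau^k$ be a Nash equilibrium of this game, and let $E_k$ denote expectation under $(\sigma^k,\tau^k)$.

Fix a nonprincipal ultrafilter on the natural numbers, and say that a property holds for *most* $k$ if it holds on a set in the ultrafilter. By Theorem 2.2, there is an LPS with full support such that
$$f\succeq0\quad\text{iff}\quad E_kf\ge0\text{ for most }k.$$
It is independent, even with information sets as agents, because $E_k(1_af)=E_k(1_a)E_k(f)$ whenever $f$ does not depend on the agent who chooses $a$.

If $E_k\chi_{I,a}/E_k\chi_I$ converges to $c$, then $(c-\delta)\chi_I\preceq\chi_{I,a}\preceq(c+\delta)\chi_I$ for all $\delta>0$. Hence the LPS induces $\sigma$. In case (c), it induces $\mu$ for the same reason.

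A spectator's action with positive $\lambda_0$-probability has probability greater than $1/k$ for most $k$. It is then a best response for most $k$, so the spectators are rational.

In (a) and (b), the inequalities of Definition 3.2 hold under every $E_k$. In (c), for each $\delta>0$, they hold for all large $k$. In (d), a strict preference for $a$ over $a'$ holds under $E_k$ for most $k$, and so $E_k1_{a'}\le E_k1_a/k$ for most $k$. This gives the required property in each case. ∎

The "if" directions are proved in Section 4. We first record an axiomatic consequence. Let $\varphi$ assign a set of behavioral profiles to each finite game with perfect recall, and consider two requirements.

- **(E)** Each $\sigma\in\varphi(\Gamma)$ is induced by an agent model of $\Gamma$, with no audience, where conjectures and local rationality are common knowledge.
- **(S)** If $\Gamma'$ is obtained from $\Gamma$ by adding an audience, then each $\sigma\in\varphi(\Gamma)$ extends to a profile in $\varphi(\Gamma')$.

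**Corollary 3.4.** *Perfect equilibrium is the largest solution concept satisfying (E) and (S). If (E) is stated with models and rationality instead, the largest is quasi-perfect equilibrium.*

**Proof:** The two concepts satisfy (E) by Theorem 3.3 with the empty audience. They satisfy (S) because every limit point of the sequence $(\sigma^k,\tau^k)$ above is an equilibrium of $\Gamma'$ of the same kind.

Conversely, suppose that $\varphi$ satisfies both requirements and $\sigma\in\varphi(\Gamma)$. Apply (S) with $\mathcal A_\Gamma$, and then apply (E) to the enlarged game. When a spectator is viewed as a player of that game, local rationality and rationality both reduce to her rationality as a spectator. So we obtain a regular model, or regular agent model, inducing $\sigma$, and Theorem 3.3 applies. ∎

## 4 Constructing the spectators

The construction has three steps. We first make the spectators represent polynomials in the players' probabilities. We then force the prior to respect enough of the rule that a product of nonnegative quantities is nonnegative. Finally, we apply the Positivstellensatz. All claims about $\succeq$ in this section refer to an arbitrary regular model with the audience being constructed.

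### Registers and rules

Each of the two spectators owns finitely many *registers*. A register $z$ has a *bound* $b_z>0$, and its owner sets it to $b_z$ or $-b_z$. Thus $z$ is an act.

Each register has one *rule*, which is a list of acts $G_1,\dots,G_m$. Each of these is the expectation, over chance moves, of a function of the terminal history and of the registers of $z$'s owner. The spectator who does not own $z$ chooses a *challenge* $\gamma\in\{0,\dots,m\}$ and receives $G_\gamma$, where $G_0=0$. The owner receives $z$ if $\gamma=0$, and $-z$ otherwise.

A spectator's action consists of all her settings and challenges, and her payoff is the sum of these amounts. Each component of her action enters only one term of her own payoff. Consequently, adding further registers and rules does not affect any of the conclusions below.

**Lemma 4.1.** *Let $G=\max(G_1,\dots,G_m)$. If $G\succ0$, then $\mathrm{st}(z)=-b_z$. If $G\prec0$, then $\mathrm{st}(z)=b_z$.*

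**Proof:** If $G\succ0$, no action with $\gamma=0$ is optimal, so $\lambda_0(\gamma=0)=0$. The owner's gain from changing $z$ from $b_z$ to $-b_z$ is $2b_z(1_{\gamma\ne0}-1_{\gamma=0})\succ0$. Hence $\lambda_0(z=b_z)=0$. If $G\prec0$, then $\lambda_0(\gamma=0)=1$, and the argument is symmetric. ∎

We write $z:=\min(F,F')$ for the rule consisting of $z-F$ and $z-F'$. For this rule, $G\sim z-\min(F,F')$. If $|\mathrm{st}(\min(F,F'))|<b_z$, then Lemma 4.1 excludes both strict signs of $G$, so $z\sim\min(F,F')$. This indifference holds at every level of the LPS, however the spectators tremble.

The next lemma lets a spectator search an interval for a zero of an act.

**Lemma 4.2.** *Let $z$ be a register with bound $L+1$. Let $F_0$ and $F$ depend only on registers of $z$'s owner, with $|F_0|<L$ everywhere. The act $F$ may depend on $z$. By adding one register, we can give $z$ a rule that ensures that*
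$$z\succeq F_0,\qquad F\succ0\ \Rightarrow\ z\sim F_0,\qquad F\prec0\ \Rightarrow\ z\sim L.$$

**Proof:** Give the owner a new register $v$ whose bound exceeds all values of $|F_0|$ and $|F-z|$. Use the rules
$$v:=\min(-F_0,F-z),\qquad z:=\min(L,-v).$$
The first gives $-v\sim\max(F_0,z-F)$. Hence $\mathrm{st}(\min(L,-v))\in(-L,L]$, and the second gives
$$z\sim\min(L,\max(F_0,z-F)).$$
This implies that $z\succeq F_0$. If $F\succ0$, then $z-F\prec z\preceq\max(F_0,z-F)$, so $z\preceq F_0$. If $F\prec0$, then $\max(F_0,z-F)\succ z$, so $z\sim L$. ∎

### Representing polynomials

A *letter* is an action or a decision history of a player in $\Gamma$. Each information set $I$ determines two *blocks* of letters, $A_I$ and $I$. For a letter $\ell$ in either block, put $D_\ell=\chi_I$. Put $C_\ell=\chi_{I,a}$ if $\ell$ is the action $a$, and $C_\ell=\chi_h$ if $\ell$ is the history $h$. These acts depend only on the players, are not identically zero, and satisfy $0\le C_\ell\le D_\ell$. Over either block, the acts $C_\ell$ sum to $\chi_I$.

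Introduce a variable $x_\ell$ for each letter. Assessments are the points of the set $P$ of nonnegative vectors $x$ that sum to 1 on each block. Let $P^\circ$ consist of the points of $P$ with all coordinates positive, and let $\alpha\in P$ be the assessment induced by the model.

Certain acts are designated as *seeds*. These are the constant acts $e_1=e_2=1$, regarded as belonging to spectators 1 and 2 respectively, and some registers introduced below. Fix $d\ge2$, larger than the degrees of all the polynomials that we use; these degrees will not depend on $d$ or on the model.

For each seed $y$ and each nonempty word $w$ of at most $d$ letters, the owner of $y$ has a register $y^w$. For the empty word, put $y^w=y$. The bound of $y^{w\ell}$ is 1 more than the largest value of $|y^w|$, and its rule is the single act $G=D_\ell y^{w\ell}-C_\ell y^w$. We claim that
$$D_\ell\,y^{w\ell}\sim C_\ell\,y^w.\tag{1}$$
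To see this, let $b$ be the bound. If $G\succ0$, then $\mathrm{st}(y^{w\ell})=-b$, so $y^{w\ell}\prec-(b-1)$. By Lemma 3.1(b),
$$D_\ell y^{w\ell}\prec-(b-1)D_\ell\preceq C_\ell y^w,$$
which contradicts $G\succ 0$. The case $G\prec0$ is symmetric.

From now on, we use Lemma 3.1(b) without comment to multiply and cancel. By (1), appending the same letter to every term of a linear combination of acts $y^w$ preserves its sign. If $y$ and $z$ are seeds with different owners, then (1) also gives
$$D_\ell y^{w\ell}z^{w'}\sim C_\ell y^wz^{w'}\sim D_\ell y^wz^{w'\ell},$$
and therefore
$$y^{w\ell}z^{w'}\sim y^wz^{w'\ell}.\tag{2}$$

Next we show that the order of the letters does not matter. Let $e$ be the constant seed of the spectator who does not own $y$. Two applications of (2) give $y^{w\ell'\ell}\sim y^we^{\ell\ell'}$. On the other hand,
$$D_{\ell'}y^{w\ell\ell'}\sim C_{\ell'}y^{w\ell}\sim C_{\ell'}y^we^\ell\sim D_{\ell'}y^we^{\ell\ell'}.$$
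Thus $y^{w\ell\ell'}\sim y^{w\ell'\ell}$. Since appending letters preserves indifference, permuting the letters of $w$ leaves $y^w$ unchanged up to $\sim$.

Fix a word for each monomial, and extend linearly to define $y^p$ for polynomials $p$. Then $D_\ell y^{px_\ell}\sim C_\ell y^p$. We write
$$[p]=e_1^{\,p}.$$

**Lemma 4.3.** *Let $y$ and $z$ be seeds, and let $p,q,t$ be polynomials.*

*(a) For each monomial $m$, the acts $y^p-z^q$ and $y^{pm}-z^{qm}$ have the same sign. Hence $y^p\sim z^q$ implies $y^{pt}\sim z^{qt}$. Also, $[m]\succ0$, and $[p]\succeq0$ implies $[pt]\succeq0$ if $t$ has nonnegative coefficients.*

*(b) If $y$ and $z$ have different owners, then $y^pz\sim yz^p$. In particular, $e_2^{\,p}\sim[p]$.*

*(c) For each block $B$, we have $[p\,(\sum_{\ell\in B}x_\ell-1)]\sim0$.*

*(d) For each monomial $m$, we have $[mt]\preceq\|t\|\,[m]$, where $\|t\|$ is the sum of the absolute values of the coefficients of $t$.*

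*(e) $\mathrm{st}([p])=p(\alpha)$.*

**Proof:** Part (a) follows by appending letters, and (b) follows from (2). For (c), sum (1) over the block and cancel $\chi_I$. By (a) and (c), $0\preceq[mx_\ell]\preceq[m]$ for every monomial $m$ and letter $\ell$. Iterating this and using linearity gives (d).

For (e), let $c=\mathrm{st}(e_1^w)$ and $c'=\mathrm{st}(e_1^{w\ell})$. For each $\delta>0$,
$$(c-\delta)C_\ell\prec C_\ell e_1^w\sim D_\ell e_1^{w\ell}\prec(c'+\delta)D_\ell.$$
Evaluate the two outer acts at the first measure that gives $D_\ell$ positive expectation; both have expectation zero under all earlier measures. We get $(c-\delta)\alpha_\ell\le c'+\delta$. Symmetrically, $(c+\delta)\alpha_\ell\ge c'-\delta$. So $c'=\alpha_\ell c$, and (e) follows by induction and linearity. ∎

We now relate these registers to the acts that the players care about. A *path act* is a linear combination of the acts $1_{J,h}$. Clearly $\chi_h$, $\chi_I$, and $W_I$ are path acts. Expanding over terminal histories shows that $U_I(S_i)$ is one too.

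Given a path act $f$, written as such a combination, obtain a polynomial $\hat f$ by replacing each $1_{J,h}$ by the product of the variables $x_a$ for the moves of $J$ in $h$. For any other function $f$ of the players' strategies, put $\hat f=\sum_sf(s)\prod_Ix_{s(I)}$. In both cases, $\hat f(x)$ is the expectation of $f$ under the behavioral profile in $x$.

**Lemma 4.4.** *If $f$ is a path act, then $f\cdot[p]\sim[\hat fp]$. In particular, $f\sim[\hat f\,]$. In a regular agent model, this holds for every function $f$ of the players' strategies.*

**Proof:** Let $I$ be an information set of $i$, let $h\in I$, and let $a\in A_I$. By perfect recall, $\chi_I=1_{\{i\},h}W_I$ and $\chi_{I,a}=1_{\{i\},ha}W_I$. The act $W_I$ is nonnegative, is not identically zero, and depends only on the other players. Cancelling it in (1) gives
$$1_{\{i\},ha}\,[p]\sim1_{\{i\},h}\,[px_a].$$
Applying this to $i$'s moves in a history, from last to first, proves the claim for each act $1_{\{i\},h'}$. The resulting indifference involves only $i$ and spectator 1, so it can be multiplied by the other players' indicators. Induction on $|J|$ and linearity now give the claim for path acts.

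In an agent model, $\chi_{I,a}=1_a\chi_I$, and $\chi_I$ does not depend on the agent at $I$. Cancelling $\chi_I$ in (1) gives $1_a[p]\sim[px_a]$. Apply this to one agent at a time. ∎

### Multiplying inequalities

So far, we can multiply an inequality only by a polynomial with nonnegative coefficients. We have not even excluded $[p^2]\prec0$. The next lemma is the key step. Its proof imitates the fact that an injective map with the intermediate value property is monotone. Spectator 2 makes multiplication by $q$ injective, and spectator 1 supplies the intermediate value.

**Lemma 4.5.** *Let $p$ and $q$ be polynomials, and let $\nu$ be a positive multiple of a monomial. We can add finitely many registers and rules so that*
$$[p]\succeq0\ \text{ and }\ [q-\nu]\succeq0\quad\text{imply}\quad[pq]\succeq0.$$

**Proof:** Give spectator 1 a new seed register $y$. Its rule comes from Lemma 4.2, with $F_0=[p]$, $F=y^q$, and $L$ greater than all values of $|[p]|$. Give spectator 2 a new seed register $z$. Its rule comes from Lemma 4.2, with $F_0=0$, $F=z^q-e_2^{\,\nu}$, and upper endpoint 1. The bounds are not circular: those of $y$ and $z$ are fixed first, then those of the registers $y^w$ and $z^w$, and finally those of the two auxiliary registers.

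Suppose that $[p]\succeq0$ and $[q-\nu]\succeq0$. We first show that
$$z^q\sim e_2^{\,\nu}.\tag{3}$$
If $z^q\succ e_2^{\,\nu}$, then $z\sim0$, so $z^q\sim0\prec e_2^{\,\nu}$. If $z^q\prec e_2^{\,\nu}$, then $z\sim1$, so $z^q\sim[q]\succeq[\nu]\sim e_2^{\,\nu}$. Both are contradictions, which proves (3).

Now consider the sign of $y^q$. If $y^q\prec0$, then $y\sim L$, so $y^q\sim L[q]\succ0$, a contradiction. If $y^q\succ0$, then $y\sim[p]$, so $[pq]\sim y^q\succ0$, as required.

Finally, suppose that $y^q\sim0$. By Lemma 4.3(b) and (3),
$$y^\nu\sim y\,e_2^{\,\nu}\sim y\,z^q\sim y^qz\sim0.$$
Since $\nu$ is a positive multiple of a monomial, Lemma 4.3(a) gives $y\sim0$. But $0\preceq[p]\preceq y$. Hence $[p]\sim0$, and so $[pq]\sim0$. ∎

### From inequalities to trembles

We need three results from real algebraic geometry (Bochnak, Coste, and Roy 1998, Theorem 4.4.2, Theorem 2.7.2, and Corollary 2.6.7).

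- *Positivstellensatz.* Let $Q$ and $H$ be finite sets of real polynomials, and let $X$ be a polynomial. Suppose that at no real point are all members of $Q$ nonnegative, all members of $H$ zero, and $X$ nonzero. Then the ideal generated by $H$ contains a polynomial $X^{2m}+\sum_jp_j^2\prod_{q\in Q_j}q$, where the sum is finite and each $Q_j\subseteq Q$.
- *Finiteness theorem.* Every open semialgebraic set is a finite union of sets $\{q_1>0,\dots,q_l>0\}$, where the $q_j$ are polynomials.
- *Łojasiewicz inequality.* If $f$ and $g$ are polynomials, and $g$ vanishes at every zero of $f$ in a compact semialgebraic set $K$, then $|g|^\theta\le\kappa|f|$ on $K$ for some positive integer $\theta$ and some $\kappa>0$.

From now on, let $X=\prod_\ell x_\ell$.

**Lemma 4.6.** *Let $Q$ be a finite set of polynomials that are not all nonnegative at any point of $P^\circ$. We can add finitely many registers and rules so that, in every regular model, $[q]\prec0$ for some $q\in Q$.*

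**Proof:** Since $[x_\ell]\succ0$, we may assume that $Q$ contains all the variables. Apply the Positivstellensatz, with $H$ consisting of the block equations. By Lemma 4.3(c), we obtain
$$[X^{2m}]+\sum_{j=1}^{l}\Big[p_j^2\prod_{q\in Q_j}q\Big]\sim0.\tag{4}$$
Let $\nu=cX^{2m}$, where $c\in(0,1]$. For each $j$ and each sign $\eta\in\{1,-1\}$, define
$$T_{j,\eta}=\eta p_j\,(\eta p_j+\nu)\prod_{q\in Q_j}(q+\nu).$$
Expanding gives
$$T_{j,\eta}=p_j^2\prod_{q\in Q_j}q+\nu\,t_{j,\eta},$$
where $\|t_{j,\eta}\|\le\kappa$ for a constant $\kappa$ that does not depend on $c$. Fix $c$ so that $cl\kappa<1$. For each $j$ and $\eta$, add the rules of Lemma 4.5 for each of the successive multiplications in the definition of $T_{j,\eta}$.

Suppose that $[q]\succeq0$ for all $q\in Q$ in some regular model. For each $j$, choose $\eta_j$ so that $[\eta_jp_j]\succeq0$. Repeated use of Lemma 4.5 gives $[T_{j,\eta_j}]\succeq0$. By (4) and Lemma 4.3(d),
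$$0\preceq\sum_j[T_{j,\eta_j}]\sim-[X^{2m}]+\sum_j[\nu t_{j,\eta_j}]\preceq(cl\kappa-1)[X^{2m}]\prec0,$$
a contradiction. ∎

It remains to handle all assessments with one audience. A *requirement* $R$ is a finite set of pairs $(g,g')$ of polynomials, where each $g'$ has nonnegative coefficients. A model *meets* $R$ if $[g+\delta g']\succeq0$ for all $(g,g')\in R$ and all $\delta>0$.

**Proposition 4.7.** *Given a requirement $R$, we can add finitely many registers and rules so that the following holds. If a regular model meets $R$ and induces $\alpha$, then there are points $x^k\in P^\circ$ converging to $\alpha$ such that*
$$g(x^k)+g'(x^k)/k\ge0\quad\text{for all }(g,g')\in R.$$

**Proof:** Let $K$ be the closure of the set
$$\{(x,\delta)\in P^\circ\times[0,1]:\ g(x)+\delta g'(x)\ge0\text{ for all }(g,g')\in R\},$$
and let $Z=\{x:(x,0)\in K\}$. Both sets are compact and semialgebraic. Since each $g'$ is nonnegative on $P$, it suffices to ensure that $\alpha\in Z$.

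The complement of $Z$ is a finite union of sets $O=\{q_1>0,\dots,q_l>0\}$. Fix one of them, and let $q=q_1\cdots q_l$. Consider the compact set
$$K_O=\{(x,\delta)\in K:\ q_j(x)\ge0\text{ for all }j\}.$$
If $(x,0)\in K_O$, then $x\notin O$, so $q(x)=0$. By the Łojasiewicz inequality, $q(x)^\theta\le\kappa\delta$ on $K_O$ for some $\theta$ and $\kappa$. Increase $\kappa$ so that also $|q|^\theta\le\kappa$ on $P$. Put $\rho=q^\theta/(2\kappa)$, and
$$Q_O=\{q_j-X:1\le j\le l\}\ \cup\ \{g+\rho g':(g,g')\in R\}.$$

No $x\in P^\circ$ makes all members of $Q_O$ nonnegative. For such an $x$, every $q_j(x)$ would be positive, so $0<\rho(x)\le1/2$ and $(x,\rho(x))\in K_O$. This would give $2\kappa\rho(x)\le\kappa\rho(x)$. We can therefore add the rules of Lemma 4.6 for $Q_O$, and we do so for each $O$.

Suppose that a regular model meets $R$, and that $\alpha\in O$ for some $O$. If $X(\alpha)>0$, then $\alpha\in P^\circ$. Lemma 4.3(e) gives $g(\alpha)+\delta g'(\alpha)\ge0$ for all pairs in $R$ and all $\delta>0$. Thus $\alpha\in Z$, a contradiction.

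If $X(\alpha)=0$, then Lemma 4.3(e) gives $[q_j-X]\succ0$ for all $j$. It also gives $[\rho-\delta]\succ0$ for $\delta=\rho(\alpha)/2>0$. By Lemma 4.3(a), for every pair in $R$,
$$[g+\rho g']=[g+\delta g']+[(\rho-\delta)g']\succeq0.$$
So $[t]\succeq0$ for all $t\in Q_O$, contradicting Lemma 4.6. Hence $\alpha\in Z$. ∎

**Proof of the "if" directions of Theorem 3.3:** For each possible specification of the intended actions, form three requirements, with $I,a,a',S_i,S_i'$ ranging as in Definition 3.2.

- $R_a$ consists of the pairs $(\hat V_I(a)-\hat V_I(a'),\,0)$.
- $R_b$ consists of the pairs $(\hat U_I(S_i)-\hat U_I(S_i'),\,0)$.
- $R_c$ consists of the pairs $(\hat U_I(S_i)-\hat U_I(S_i'),\,\hat W_I)$, together with the pairs $(\pm(x_h\hat\chi_I-\hat\chi_h),\,0)$ for $h\in I$.

If $\Gamma$ is a strategic-form game, also form a requirement $R_d$ for each profile of weak orders on the players' actions. It contains $(\hat U_I(a)-\hat U_I(a'),0)$ when $a$ is ranked at least as high as $a'$, and $(-x_{a'},x_a)$ when $a$ is ranked strictly higher.

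There are finitely many requirements in all. Let $\mathcal A_\Gamma$ be the audience with the registers and rules that Proposition 4.7 provides for all of them.

In case (a), Lemma 4.4 shows that the model meets the requirement $R_a$ for its intended actions. Proposition 4.7 gives completely mixed profiles converging to $\sigma$ against which all intended actions are locally optimal. So $\sigma$ is perfect. In case (b), the same argument with $R_b$ shows that $\sigma$ is quasi-perfect.

In case (c), Lemma 4.4 and (1) give
$$[x_h\hat\chi_I]\sim\chi_I\,[x_h]\sim\chi_h\sim[\hat\chi_h].$$
Together with sequential rationality and Lemma 4.4, this shows that the model meets $R_c$. The resulting assessments $x^k$ are completely mixed, satisfy Bayes' rule exactly, and converge to $(\sigma,\mu)$. Dividing the remaining inequalities by $\hat W_I(x^k)$ shows that, under $x^k$, each intended strategy is within $1/k$ of optimal at each $I$. Conditional payoffs are continuous in the assessment, so $(\sigma,\mu)$ is a sequential equilibrium.

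In case (d), the model meets the requirement $R_d$ for the players' rankings under $\succeq$. If $a'$ does worse than $a$ against $x^k$, then $a'$ cannot be ranked at least as high as $a$. Hence $x^k_{a'}\le x^k_a/k$, and $\sigma$ is proper. ∎

## 5 The role of the spectators

We first show that two spectators are needed, and that they must attend to more than the first measure of the prior.

**Proposition 5.1.** *Every model or agent model of $\Gamma$ where conjectures are common knowledge extends to a regular one with any audience of one spectator. The extension preserves the ranking of the original acts and the induced assessment. The same holds for audiences of any size if the spectators need only maximize expected payoff under $\lambda_0$.*

**Proof:** Let $\lambda$ be an independent LPS with full support. Add an agent with an arbitrary mixed choice $\tau$, let $\upsilon$ be the uniform distribution on her choices, and consider
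$$(\lambda_0\times\tau,\dots,\lambda_r\times\tau,\ \lambda_0\times\upsilon,\dots,\lambda_r\times\upsilon).$$
This LPS has full support and ranks the original acts as $\lambda$ does. Let $f_\tau$ and $f_\upsilon$ be the averages of an act $f$ over the new agent's choice. The sign of $f$ is the $\lambda$-sign of $f_\tau$, unless $f_\tau\sim0$, in which case it is the $\lambda$-sign of $f_\upsilon$.

Averaging commutes with multiplication by an old agent's indicator. For a choice $a$ of the new agent and an original act $f$, the two averages of $1_af$ are $\tau(a)f$ and $\upsilon(a)f$. So the new LPS is independent.

For the first claim, let $\tau$ be a lexicographic best response to $\lambda$. For the second, add the spectators one at a time, using a Nash equilibrium of their game against $\lambda_0$. ∎

**Example 5.2.** This example uses a familiar failure of cancellation, of the kind studied by Kohlberg and Reny (1997). Players 1 and 2, whose payoffs are always 0, simultaneously choose numbers in $\{1,2,3\}$. If the numbers agree, the game ends. Otherwise player 3 learns the unordered pair, and either passes or bets. Passing pays 0. Betting pays $-1$ at the ordered pairs $12$, $23$, and $31$, and pays 2 at their reversals. Let $\sigma$ be the profile where players 1 and 2 choose 1 and player 3 always passes.

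For passing to be optimal, the odds $12:21$, $23:32$, and $31:13$ must each be at least 2. Under every completely mixed profile, their product is 1. So $\sigma$ is not part of a sequential equilibrium, and hence is neither perfect nor quasi-perfect.

Now take the LPS of point masses on
$$11,\ 12,\ 21,\ 31,\ 13,\ 22,\ 23,\ 32,\ 33.$$
It is independent, since each row and each column appears in increasing order. Add player 3's three agents, all intending to pass, as in the proof of Proposition 5.1. Each losing pair precedes its reversal, so passing is strictly optimal. Conjectures and all three forms of rationality are therefore common knowledge, and they remain so after any one spectator is added. ∎

It is instructive to compare Theorem 3.3 with the result of Kohlberg and Reny (1997), which is the closest in spirit; see also Swinkels (1993). Qualitative independence of conditional probabilities (Battigalli 1996) is too weak for Kreps–Wilson consistency. Kohlberg and Reny obtain consistency by requiring that an observer's relative probabilities extend to arbitrarily many independent and exchangeable copies of the game. One might hope that the same requirement on an LPS would give perfection. It does not.

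**Example 5.3.** Players $1,\dots,5$, whose payoffs are always 0, choose $s_1,\dots,s_5\in\{0,1\}$. Simultaneously, player 6 either passes, for a payoff of 0, or takes one of six bets, with payoffs
$$\pm(s_1+s_2-2s_3),\qquad\pm(s_3-s_4),\qquad\pm(s_1s_2-s_3s_4-s_5).$$
Let $x_j$ be the probability that $s_j=1$. Passing is optimal only if all the bets have expectation zero, which forces $x_5=-(x_1-x_2)^2/4\le0$. So the profile $\sigma=(0,0,0,0,0,\text{pass})$ is not perfect.

Now take any number of copies of the game. In each copy, assign the formal probabilities
$$x_1=\varepsilon+\sqrt{-1}\,\varepsilon^2,\quad x_2=\varepsilon-\sqrt{-1}\,\varepsilon^2,\quad x_3=x_4=\varepsilon,\quad x_5=\varepsilon^4,$$
and assign $\varepsilon$ to each bet. The formal expectation of an act is a complex polynomial in $\varepsilon$. Declare $f\succeq0$ if this polynomial is zero or its lowest nonzero coefficient is positive, where complex numbers are ordered first by real part and then by imaginary part.

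Every formal probability has lowest coefficient 1, so multiplying by it preserves signs. By Theorem 2.2, we obtain an independent LPS with full support. Its ranking is invariant under permutations of the copies, and its restriction to one copy does not depend on their number. It induces $\sigma$. Every bet has formal expectation zero, so rationality is common knowledge. ∎

Other lexicographic approaches either restrict the number of players or assume a product. Asheim and Perea (2005) treat two-player games. Blume, Brandenburger, and Dekel (1991b) treat $n$ players by assuming *strong independence*, which says that the LPS is equivalent to a nonstandard product measure. Govindan and Klumpp (2002) form a specified product of the players' LPSs; see also Callejas, Govindan, and Pahl (2021). In a different framework, Bach and Cabessa (2023) relate common knowledge of lexicographic conjectures to perfection by way of agreement theorems.

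One might suspect that our spectators simply force strong independence. They do not.

**Example 5.4.** Two players with constant payoffs choose $t_1,t_2\in\{-1,1\}$. Rank the act $c_0+c_1t_1+c_2t_2+c_3t_1t_2$ lexicographically by $(c_0,c_1+c_2)$. Then $t_1\succ0$ and $t_2\succ0$, but $t_1t_2\sim0$. No product measure over an ordered field gives this ranking.

Nevertheless, the ranking extends to a regular model with every audience. Let $\sigma^k$ give each $t_i$ mean $2^{-k}$, and define $E_k$ as in Section 3. Declare $f\succeq0$ if there is an $m$ such that $E_kf\ge-k^m4^{-k}$ for most $k$. For large $k$, every action has probability in $[1/k,1]$. It follows that Theorem 2.2 applies and that the resulting LPS is independent. The spectators are rational by the same argument as before. Finally, the players' acts have expectation $c_0+(c_1+c_2)2^{-k}+c_34^{-k}$, so they are ranked as specified. ∎

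## 6 Discussion

Theorem 3.3 suggests a different reading of the trembles in the definitions of Selten and of Kreps and Wilson. We need not suppose that anyone believes that mistakes have numerical probabilities that multiply. By Example 5.4, the prior may be inconsistent with every such account. If behavior can be supported by a cautious common prior and common knowledge of rationality and conjectures, whoever is betting on it, then it is *as if* it came from independent trembles. The distinction between local rationality and rationality that Halpern and Moses emphasize plays the same role here as in their results.

Two of our ingredients have been used for other purposes. Adding strategically irrelevant players is central to the axiomatic theory of stability (Mertens 1992; Govindan and Wilson 2025). Govindan and Wilson take quasi-perfection as given in one of their axioms, whereas Corollary 3.4 derives it. Using equilibrium conditions to do arithmetic is standard in the study of the complexity of Nash equilibrium (Daskalakis, Goldberg, and Papadimitriou 2009; Etessami and Yannakakis 2010). There, the probabilities are real numbers that already multiply. Here, there is initially only an ordering of acts, and the laws of multiplication that we need have to be enforced.

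The result has limitations. We retain the common prior, and the commonly known conjectures are full lexicographic rankings. The audience depends on the game, including its payoffs, and we have given no bound on the number of the spectators' actions. Finally, Proposition 5.1 shows that spectators of our kind have no effect if they respond only to conditional probabilities, since they observe nothing on which to condition. Our answer to the question of Halpern and Moses thus concerns lexicographic probabilities. Whether some other way of enlarging the game does the same for conditional probability systems remains open.
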